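\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Vanishing of the Solution Space in a Noise Reduction Model:\\
Sharpness and Chaos from Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noise reduction model, or symmetric spherical perceptron, is studied for $N$
detectors and $p$ Gaussian noise sources, with $p/N$ in a compact subset of
$(1,\infty)$. We prove that the tolerance at which its solution space vanishes
fluctuates by at most $N^{-9/16}$ up to logarithms, a power of $N$ below the central
limit scale. The optimal filter is chaotic under polynomially small perturbations,
and polynomially many nearly orthogonal solutions persist polynomially close to the
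threshold. These results follow from a general inequality: a gauge invariant function
of Gaussian couplings, whose gradient is bounded in trace norm and evenly spread over
the sites, has variance smaller than the Poincar\'e bound by a power of the system
size. Neither convexity nor a Parisi formula is used.
\end{abstract}

\maketitle

Disordered systems without an external field often fluctuate much less than the
central limit theorem suggests. Chatterjee called this superconcentration and related
it to chaos, the sensitivity of optimal states to small changes of the disorder. For
the Sherrington--Kirkpatrick (SK) free energy he improved the variance bound from $N$
to $N/\ln N$ \cite{Ch}. For mixed even spin models, Chen, Handschy and Lerman showed
that the ground state variance is $o(N)$ without a field and of order $N$ with one
\cite{CHL}. Much more precise results are now available for the SK model
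\cite{AL,OSK}. These works use special features of the models, such as a Gaussian
Hamiltonian with a suitable covariance or the Parisi solution. It is natural to ask
how much is due to symmetry alone.

Here we take up this question for the noise reduction (NR) model of van Mourik, Wong
and Boll\'e \cite{MWB}. A filter is a vector $J\in\RR^N$ with $|J|^2=N$. Source $\mu$
leaves the residual noise $h^\mu=\xi^\mu\cdot J/\sqrt N$. The \emph{version space} at
tolerance $k$ consists of the filters with $|h^\mu|<k$ for $\mu=1,\dots,p$. We take
the $\xi^\mu_j$ to be independent standard Gaussians, collect them in a $p\times N$
matrix $G$, and put $x=J/\sqrt N$. The version space is nonempty exactly when $k$
exceeds the \emph{critical tolerance}
\begin{equation}
 k_c(G)=\min_{|x|=1}|Gx|_\infty .
\end{equation}
This is also the inradius of the polytope ${\rm conv}(\pm\xi^1,\dots,\pm\xi^p)$.

The model differs from the perceptron of Gardner \cite{Ga} in that each constraint is
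symmetric. The replica analysis of \cite{MWB} found that this symmetry delays the
shrinking of the version space, and that replica symmetry is broken where it vanishes.
On the rigorous side, the limiting free energy is known for bounded continuous
potentials \cite{OP}. Its fluctuations are known in the second moment regime, up to
and including the critical boundary \cite{DGHL}. For binary weights the critical
window is very narrow \cite{Al,SS}, but there the moment method works up to the
threshold. For spherical weights, Gaussian concentration gives a window of order
$N^{-1/2}$ for $k_c$, and we know of no earlier improvement.

Write $G^t=e^{-t}G+\sqrt{1-e^{-2t}}\,\tilde G$, where $\tilde G$ is an independent
copy of $G$.

\medskip\noindent{\bf Theorem 1.} {\it Let $1<\alpha_1\le p/N\le\alpha_2$. For large
$N$ the following hold, with $C=C(\alpha_1,\alpha_2)$.

{\rm(a)} $\Var k_c\le CN^{-9/8}\ln^3N$.

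{\rm(b)} The minimizer $x(G)$ is almost surely unique up to sign, and for $0<t\le1$
\[
 \E\,\big(x(G)\cdot x(G^t)\big)^2\le C\,t^{-1}N^{-1/8}\ln^2N .
\]

{\rm(c)} With probability tending to one, the version space at tolerance
$k_c+CN^{-1/50}$ contains $\lfloor N^{1/50}\rfloor$ filters whose pairwise overlaps
satisfy $|J\cdot J'|/N\le CN^{-1/50}$.}
\medskip

The mechanism behind Theorem 1 is general. Take a finite set of sites and an integer
$r\ge2$. Attach an independent standard Gaussian coupling $g_e$ to every set $e$ of
sites with $2\le|e|\le r$. A function $F(g)$ is \emph{gauge invariant} if, for each
site $i$, it is unchanged when all $g_e$ with $e\ni i$ change sign. We arrange its
gradient as a matrix $\Gamma_F$. The rows are indexed by sites $i$ and the columns by
sets $u$ with $1\le|u|<r$:
\[
 (\Gamma_F)_{i,u}=\partial F/\partial g_{u\cup i}\quad(i\notin u),\qquad
 (\Gamma_F)_{i,u}=0\quad(i\in u).
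\]
Row $i$, denoted $\nabla_iF$, is the gradient in the couplings of site $i$. We write
$\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\rm tr}$ for the operator,
Hilbert--Schmidt and trace norms, and put
$c_F(t)=\E\,\nabla F(g)\cdot\nabla F(g^t)$.

\medskip\noindent{\bf Theorem 2.} {\it Let $F$ be Lipschitz and gauge invariant, and
let $\delta,\omega\in(0,1]$. Suppose that
\begin{equation}
 \|\Gamma_F\|_{\rm tr}\le1\ \text{ a.e.},\qquad
 \E\sum_i\big(|\nabla_iF|^2-\delta^2\big)_+\le\omega .
 \label{hyp}
\end{equation}
Then, for $0<t\le1$ and with $C$ depending only on $r$,}
\begin{equation}
 c_F(t)\le C\Big(\frac{\delta^{1/2}}{t^{5/4}}+\frac{\omega^{1/2}}{t}\Big),\qquad
 \Var F\le C\Big(\delta^{2/5}+\omega^{1/2}\ln\frac2\omega\Big).
 \label{main}
\end{equation}

When $N$ sites share the gradient evenly, $\delta$ is of order $N^{-1/2}$, and the
Poincar\'e bound $O(1)$ improves to $O(N^{-1/5})$. For a function of a rectangular
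matrix, the sites are the rows and the columns. Gauge invariance then means evenness
in each row and each column. The first condition in (\ref{hyp}) holds if $F$ is
$\frac12$-Lipschitz in the operator norm.

None of the three hypotheses can be dropped. For an $N\times N$ matrix, the functions
$N^{-1}\sum_{\mu j}G_{\mu j}$, $\|G\|_\HS$ and $\max_\mu|\xi^\mu|$ lack, respectively,
the symmetry, the trace norm bound and the even spreading. Their variances have orders
$1$, $1$ and $1/\ln N$. The exponent $2/5$ cannot be raised beyond $2/3$, because
$\|G\|$ fluctuates on the scale $N^{-1/6}$ \cite{Jo}.

We use Gaussian concentration, the Poincar\'e inequality, and standard properties of
the semigroup $P_tf(g)=\E[f(g^t)\,|\,g]$ \cite{Ch,BGL}. The function
$c_F(t)=\E|P_{t/2}\nabla F|^2$ is nonincreasing, and
\begin{equation}
 \Var F=\int_0^\infty e^{-t}c_F(t)\,dt,\qquad
 \nabla P_t=e^{-t}P_t\nabla,\qquad
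 |\nabla P_tf|^2\le\frac{P_t(f^2)}{2t}.
 \label{ou}
\end{equation}
Two further results are needed. The first is the monotonicity theorem of Lieb and
Uhlmann \cite{LU}. If $X,Y\succeq0$ act on a finite dimensional product
$H_1\otimes H_2$, and $\tr_2$ is the partial trace over $H_2$, then
\begin{equation}
 \tr\big[X^{1/2}Y^{1/2}\big]\le\tr\big[(\tr_2X)^{1/2}(\tr_2Y)^{1/2}\big].
 \label{lieb}
\end{equation}
The second is Gordon's inequality \cite{Go}. Let $z,z'$ be standard Gaussian vectors,
and let $w(A)=\E\sup_{x\in A}z\cdot x$ be the width of a set $A$. For compact sets
$A,B$ of unit vectors and continuous $\psi$,
\begin{equation}
 \E\min_{x\in A}\max_{y\in B}\,[y\cdot Gx+\psi(y)]\ \ge\
 \E\max_{y\in B}\,[y\cdot z'+\psi(y)]-w(A).
 \label{gordon}
\end{equation}

The proofs are given in three stages.

\medskip
{\it 1. Chaos from gauge symmetry (proof of Theorem 2):}
The idea comes from the cavity method \cite{MPV}. A site responds to its own
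couplings by an odd function. If two samples have overlap $q$ and their couplings have
correlation $\rho<1$, the responses should therefore have correlation at most
$\rho q$. Consistency then forces $q=0$. We make this exact by smoothing $F$ and
choosing an overlap to which (\ref{lieb}) applies.

{\it a) The overlap:}
Put $s=t/3$, $\rho=e^{-s}$, $f=e^sP_sF$ and $g'=g^s$. The function $f$ is smooth and
gauge invariant. Since $\Gamma_f=P_s\Gamma_F$, it satisfies (\ref{hyp}) by Jensen's
inequality. Let $\Gamma=\Gamma_f(g)$ and $\Gamma'=\Gamma_f(g')$. Their rows
$\gamma_i,\gamma_i'$ lie in the Euclidean space $H$ with orthonormal basis $[u]$,
$1\le|u|<r$. Throughout this stage a prime refers to $g'$. Applying (\ref{ou}) to each
entry gives
\begin{equation}
 \E\sum_e\|\partial_e\Gamma\|_\HS^2\le\frac1{2s}.
 \label{hess}
\end{equation}
Define
\[
 L=(\Gamma\Gamma^T)^{1/2},\qquad R=(\Gamma^T\Gamma)^{1/2},\qquad
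 q=\tr LL',\qquad \hat q=\tr RR' .
\]
The four matrices $L,L',R,R'$ have trace at most $1$, so $0\le q,\hat q\le1$.

We claim that $\hat q\le q$. Embed $H$ isometrically in a tensor product by
$[u]\mapsto|u|^{-1/2}\sum_{j\in u}[j]\otimes[u\setminus j]$. The $(j,j')$ entry of the
partial trace of $\Gamma^T\Gamma$ is then
\[
 \sum_{v\not\ni j,j'}\frac1{|v|+1}\sum_{i\notin v\cup\{j,j'\}}
 \Gamma_{i,v\cup j}\,\Gamma_{i,v\cup j'} .
\]
Here $\Gamma_{i,v\cup j}=\Gamma_{j,v\cup i}$, and each set $v\cup i$ occurs $|v|+1$
times. So the partial trace is $\Gamma\Gamma^T$, and (\ref{lieb}) proves the claim.

By the singular value decompositions and the Cauchy--Schwarz inequality,
$\tr\Gamma^T\Gamma'\le(q\hat q)^{1/2}\le q$. Also
$\E\tr\Gamma^T\Gamma'=\sum_e|e|\,\E(P_{t/2}\partial_eF)^2$. Hence
\begin{equation}
 2c_F(t)\le\E q .
 \label{cq}
\end{equation}

{\it b) The cavity inequality:}
Let $\E_i$ integrate over the pairs $(g_e,g_e')$ with $e\ni i$, and set
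\[
 S=\Big(\sum_i\E_i\gamma_i\gamma_i^T\Big)^{1/2},\qquad
 S'=\Big(\sum_i\E_i\gamma_i'\gamma_i'^T\Big)^{1/2},\qquad
 M=\sum_i\E_i\gamma_i\gamma_i'^T .
\]
We show that for all positive definite $A\succeq S$ and $A'\succeq S'$,
\begin{equation}
 \|A^{-1/2}MA'^{-1/2}\|_\HS^2\le\rho^2\tr SS' .
 \label{cavity}
\end{equation}

Fix $g$ and $g'$. For $y\in H$, let $\phi_i(y)$ be the value of $f$ when
$g_{u\cup i}$ is replaced by $y_u$ for all $u\not\ni i$. For standard Gaussian $y$,
consider the Hermite coefficients of its gradient,
\[
 T_{i,a}=(a!)^{-1/2}\,\E_y\nabla^{a+1}\phi_i(y).
\]
They are symmetric in all $a+1$ indices, and we view them as maps
$H\to H^{\otimes a}$. Gauge invariance makes $\phi_i$ even, so $T_{i,0}=0$. The Hermite
expansion gives
\[
 S^2=\sum_{i,\,a\ge1}T_{i,a}^TT_{i,a},\qquad
 M=\sum_{i,\,a\ge1}\rho^a\,T_{i,a}^TT'_{i,a},
\]
and similarly for $S'$. It suffices to prove (\ref{cavity}) with these sums cut off at
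a finite $a$. Indeed the cutoff only decreases $S$ and $S'$, and we can then pass to
the limit.

Choose unit vectors $\zeta,\zeta'\in\RR^2$ with $\zeta\cdot\zeta'=\rho$. Define
\[
 \Phi:H\to\bigoplus_{i,\,a\ge1}(H\otimes\RR^2)^{\otimes a},\qquad
 \Phi v=\big(T_{i,a}v\otimes\zeta^{\otimes a}\big)_{i,a},
\]
and define $\Phi'$ in the same way from $T'$ and $\zeta'$. Then $\Phi^T\Phi=S^2$,
$\Phi'^T\Phi'=S'^2$ and $\Phi^T\Phi'=M$. Since $A\succeq S$, we have
$SA^{-1}S\preceq S$. By the polar decomposition this gives
$\Phi A^{-1}\Phi^T\preceq(\Phi\Phi^T)^{1/2}$. The left side of (\ref{cavity}) is
therefore
\[
 \tr\big[\Phi A^{-1}\Phi^T\,\Phi'A'^{-1}\Phi'^T\big]
 \le\tr\big[(\Phi\Phi^T)^{1/2}(\Phi'\Phi'^T)^{1/2}\big].
\]
As the term $a=0$ is absent, we can split off the first tensor factor and write the
target space as $(H\otimes\RR^2)\otimes H_2$. The partial trace of $\Phi\Phi^T$ over
$H_2$ contracts each $T_{i,a}$ with itself in all indices but one. By the symmetry of
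$T_{i,a}$, the result is $S^2\otimes\zeta\zeta^T$. For $\Phi'$ it is
$S'^2\otimes\zeta'\zeta'^T$. Now (\ref{lieb}) bounds the last display by
$(\zeta\cdot\zeta')^2\tr SS'$, which proves (\ref{cavity}).

{\it c) Self-averaging:}
Let $z_i=(\gamma_i,\gamma_i')\in H\oplus H$ and $D_i=1-\E_i$, and put
\[
 \Delta=\sum_iD_i(z_iz_i^T),\qquad
 \eta=\big(\delta+\|\Delta\|_\HS+|\tr\Delta|\big)^{1/2}.
\]
The diagonal blocks of $\Delta$ are $R^2-S^2$ and $R'^2-S'^2$. Its off-diagonal block
is $\Gamma^T\Gamma'-M$. We claim that
\begin{equation}
 \E\eta^2\le C(\delta s^{-1/2}+\omega).
 \label{lln}
\end{equation}

Let $\bar z_i$ be the projection of $z_i$ onto the ball of radius $\sqrt2\,\delta$.
The matrix $z_iz_i^T-\bar z_i\bar z_i^T$ is positive semidefinite, with trace
$(|z_i|^2-2\delta^2)_+$. By (\ref{hyp}), replacing $z_i$ by $\bar z_i$ changes
$\E\eta^2$ by at most $8\omega$.

Put $b_i=(\bar z_i\bar z_i^T,|\bar z_i|^2)$, regarded as a vector in a Euclidean
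space. It is a $4\delta$-Lipschitz function of $z_i$. The $D_i$ are commuting
orthogonal projections in $L^2$, so
\[
 \E\Big|\sum_iD_ib_i\Big|^2=\sum_{i,j}\E\,(D_iD_jb_i)\cdot(D_iD_jb_j)
 \le\sum_{i,j}\E|D_jb_i|^2 .
\]
Apply the Poincar\'e inequality to the couplings of site $j$. Each pair $(g_e,g'_e)$
has covariance at most $2I$, and each $e$ contains at most $r$ sites. The last sum is
thus at most $C\delta^2\,\E\sum_e\|\partial_e\Gamma\|_\HS^2$. With (\ref{hess}) this
proves (\ref{lln}).

{\it d) The self-consistent inequality:}
Since $\|S^2-R^2\|\le\eta^2$, operator monotonicity of the square root gives
$\|S-R\|\le\eta$, and likewise $\|S'-R'\|\le\eta$. We may therefore take $A=R+\eta$
and $A'=R'+\eta$ in (\ref{cavity}). As $\|\Gamma^T\Gamma'-M\|_\HS\le\eta^2$, we obtain
\[
 X:=\|A^{-1/2}\Gamma^T\Gamma'A'^{-1/2}\|_\HS\le\rho\,(\tr SS')^{1/2}+\eta .
\]
The matrix $\Gamma A^{-1}\Gamma^T=L^2(L+\eta)^{-1}$ is positive semidefinite and lies
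between $L-\eta$ and $L$. Since $\tr L,\tr L'\le1$, it follows that
$q-2\eta\le X^2\le1$. Using $X^2-2\eta X\le(X-\eta)_+^2$, we get
\begin{equation}
 q\le\rho^2\tr SS'+4\eta .
 \label{q1}
\end{equation}

Next, $\tr R\le1$ gives
\[
 \|S-R\|_\HS^2=\tr(S^2-R^2)+2\tr R(R-S)\le\tr(S^2-R^2)+2\eta .
\]
Expanding $S$ and $S'$ around $R$ and $R'$, we find
\[
 \tr SS'\le\hat q+2\eta+\tfrac12\big(\|S-R\|_\HS^2+\|S'-R'\|_\HS^2\big)
 \le\hat q+4\eta+\tfrac12\eta^2 .
\]
Insert this in (\ref{q1}) and use $\hat q\le q$. For $\eta\le1$ the result is
\begin{equation}
 (1-\rho^2)\,q\le9\eta ,
\end{equation}
and for $\eta>1$ this is trivial. Together with (\ref{cq}) and (\ref{lln}), it gives
the first bound in (\ref{main}). The second follows from
$\Var F\le2\int_0^1c_F(t)\,dt$ and $c_F\le1$. This proves Theorem 2.

\medskip
{\it 2. The influence of a single noise source:}
To apply Theorem 2 to hard constraints, we must show that no single source controls
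$k_c$. From now on $c,C$ depend only on $\alpha_1,\alpha_2$, unless stated otherwise.
The estimates remain valid when $O(\ln^2N)$ rows are removed from $G$.

{\it a) Repairing an approximate solution:}
Outside an event of probability $Ce^{-cN}$, we have $\|G\|\le C\sqrt N$ and
$c\le k_c\le C$, and the following holds:
\begin{equation}
 \text{if }Gx=a+b,\text{ then some }x'\text{ has }\
 |x'-x|\le\theta,\ \ |Gx'|_\infty\le|a|_\infty+\theta,\ \
 \text{where }\theta=C|b|/\sqrt N.
 \label{repair}
\end{equation}
We call such $G$ good. Property (\ref{repair}) is a form of Kashin's theorem
\cite{Ka}, and we recall its proof.

Let $Y=\{y\in\RR^p:|y|=1,\ |y|_1\le\epsilon\sqrt N\}$. Truncating the Gaussian
coordinates at a level $\ell$ gives
\[
 w(Y)\le\ell\epsilon\sqrt N+\big[p\,\E(|z_1|-\ell)_+^2\big]^{1/2}.
\]
This is at most $\sqrt N/4$ if we choose $\ell$ large and then $\epsilon$ small. By
(\ref{gordon}) and concentration, $|G^Ty|\ge\sqrt N/2$ on $Y$, with the stated
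probability. Hence $\sqrt N|y|\le C(|y|_1+|G^Ty|)$ for all $y$. By duality, for every
$b$ there is a $v$ with $\max(|v|,|b-Gv|_\infty)\le C|b|/\sqrt N$. Taking $x'=x-v$
proves (\ref{repair}).

For $|x|=1$, (\ref{repair}) implies
\begin{equation}
 (1-\theta)k_c\le|a|_\infty+\theta .
 \label{rep2}
\end{equation}
Take $x=e_1$, and let $a$ be the first column of $G$ truncated at a large constant.
Then $\theta\le1/2$ with the stated probability, so $k_c\le C$. The remaining bounds
follow from the usual estimates on the extreme singular values, since $\alpha_1>1$.

For a large constant $K$, define
\[
 \kappa(G)=\min\big\{|a|_\infty+K|b|/\sqrt N:\ |x|=1,\ Gx=a+b\big\}.
\]
This function is $K/\sqrt N$-Lipschitz in the operator norm. It is invariant under
signed permutations of the rows and under $G\mapsto GO$ for orthogonal $O$. It does
not decrease when a row is added. We always have
$0\le\kappa\le k_c\le|Ge_1|_\infty$, and (\ref{rep2}) shows that $\kappa=k_c$ for good
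$G$. Thus
\begin{equation}
 \E(k_c-\kappa)^2\le Ce^{-cN}.
 \label{close}
\end{equation}

Let $G_{-\mu}$ be $G$ without row $\mu$, and put $Z=\kappa(G)-\kappa(G_{-p})\ge0$.
Condition on a good $G_{-p}$, with minimizer $x$. Then $Z=0$ whenever
$|\xi^p\cdot x|\le k_c(G_{-p})$, an event of probability at least $c$. So the
conditional second moment of $Z$ is at most $C$ times its conditional variance. The
Poincar\'e inequality in row $p$ and the symmetry between rows now give
\begin{equation}
 \E Z^2\le\frac Cp\,\E\|\nabla\kappa\|_\HS^2+Ce^{-cN}\le\frac C{N^2}.
 \label{one}
\end{equation}

{\it b) Wide and narrow sets:}
Let $A$ be a nonempty compact set of unit vectors, let $w=w(A)$, and let $k$ lie in a
compact subset of $(0,\infty)$. With constants depending only on that subset,
\begin{align}
 &\PP\big(|\xi^1\cdot x|>k\ \text{ for all }x\in A\big)\le Ce^{-cw},
 \label{wide}\\
 &\PP\big(\max_{\mu\le m}|\xi^\mu\cdot x|\le k\ \text{ for some }x\in A\big)
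 \le e^{-cm}\qquad\text{if }m\ge C(1+w^2).
 \label{narrow}
\end{align}
Estimates for adding one constraint go back to Talagrand \cite{Ta}. Nakajima and Sun
\cite{NS} treated interval constraints by exposing the constraint in small steps, and
we borrow that idea for (\ref{wide}).

For (\ref{narrow}), use (\ref{gordon}) with $B$ the unit sphere of $\RR^m$ and
$\psi(y)=-k|y|_1$. The right side is at least
$\sqrt m\,\E(|z_1|-k)_+-k-w\ge c\sqrt m$. The min--max is a $1$-Lipschitz function of
the matrix, and it is nonpositive on the event in (\ref{narrow}). Concentration gives
the bound.

For (\ref{wide}) we may assume that $k\le1$, that $A$ is finite, and that $w$ is
large. Put $h=\sqrt{kw}/4$ and $s=w/h$. For $B\subset A$ let
\[
 \Lambda_B(\sigma)=\ln\E\exp\big(\sigma\max_{x\in B}z\cdot x\big),
 \qquad\Lambda_\emptyset=-\infty .
\]
For nonempty $B$ this function is convex, and concentration gives
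$\sigma w(B)\le\Lambda_B(\sigma)\le\sigma w(B)+\sigma^2/2$. Consequently
$w(B)\le\Lambda_B'(\sigma)\le w(B)+2\sigma$ for $\sigma\ge0$.

Suppose that $w(B)\ge w/2$. Let $\xi$ be a fresh standard Gaussian vector, and put
$B_0=\{x\in B:0\le\xi\cdot x\le3h\}$. We first show that
\begin{equation}
 \Lambda_{B_0}(s)\ge\Lambda_B(s)-3h\qquad
 \text{with probability at least }1-2e^{-ch^2}.
 \label{step}
\end{equation}
The function $\chi_\lambda(\xi)=\ln\E_z\exp\max_{x\in B}(sz+\lambda\xi)\cdot x$ is
$\lambda$-Lipschitz. Moreover
$\ln\E e^{\chi_\lambda}=\Lambda_B(\sqrt{s^2+\lambda^2})$. The bounds on $\Lambda_B'$
therefore give
\[
 \E\chi_1\ge\Lambda_B(s)+h/6-1/2,\qquad \E\chi_2\le\Lambda_B(s)+2h+8 .
\]
So, with the probability in (\ref{step}), both $\chi_1\ge\Lambda_B(s)+\ln3$ and
$\chi_2\le\Lambda_B(s)+3h$. Splitting $B$ into the parts where $\xi\cdot x<0$, where
$\xi\cdot x>3h$, and $B_0$, we have
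\[
 e^{\chi_1}\le e^{\Lambda_B(s)}+e^{\chi_2-3h}+e^{3h+\Lambda_{B_0}(s)} .
\]
These three inequalities imply (\ref{step}).

Now write $\xi^1=n^{-1/2}\sum_{j\le n}\xi_{(j)}$, with independent standard Gaussian
vectors $\xi_{(j)}$ and $n=\lceil9h^2/k^2\rceil$. Starting from $A_0=A$, we construct
decreasing sets $A_j$ on which $|\sum_{l\le j}\xi_{(l)}\cdot x|\le3h$. Given $A_j$,
split it by the sign of this sum and keep the part with the larger $\Lambda(s)$. This
lowers $\Lambda(s)$ by at most $\ln2$. Then apply (\ref{step}) to $\pm\xi_{(j+1)}$,
with the sign chosen so that the new term opposes the sum. The resulting set is
$A_{j+1}$.

Each successful round lowers $\Lambda(s)$ by at most $4h$. Hence every set encountered
has width at least
\[
 w-\frac{4hn}s-\frac s2\ \ge\ w\Big(1-\frac{40}{256}-\frac1{2h}\Big)\ \ge\ \frac w2,
\]
as (\ref{step}) requires. With probability at least $1-2ne^{-ch^2}$, all rounds
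succeed. Then $A_n$ is nonempty and its points satisfy $|\xi^1\cdot x|\le k$. This
proves (\ref{wide}).

{\it c) No source is special:}
Let $m=\lceil C_1\ln^2N\rceil$ with $C_1$ large, and let $\hat G$ consist of the first
$p-m$ rows of $G$. We claim that, with probability at least $1-N^{-10}$,
\begin{equation}
 k_c(G_{-\mu})\ge k_c(\hat G)-1/N\qquad\text{for every }\mu .
 \label{nospecial}
\end{equation}
For $\mu>p-m$ this holds by monotonicity. Suppose it fails for some $\mu\le p-m$, and
that $\hat G$ is good. Then $k_c(G_{-\mu})\le k<k_c(\hat G)$ for some
$k\in N^{-1}\mathbb Z\cap[c,C]$.

For fixed $\mu$ and $k$, let $A$ be the set of unit vectors with
$|\xi^\nu\cdot x|\le k$ for all $\nu\le p-m$, $\nu\ne\mu$. It is independent of row
$\mu$ and of the last $m$ rows. The two inequalities for $k$ say that some point of
$A$ satisfies the last $m$ constraints, and that every point of $A$ violates
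constraint $\mu$. If $w(A)\ge C_2\ln N$ with $C_2$ large, the second event has
probability at most $N^{-20}$, by (\ref{wide}). Otherwise the first event does, by
(\ref{narrow}). A union bound over $O(N^2)$ pairs $(\mu,k)$ proves (\ref{nospecial}).

Applying (\ref{one}) $m$ times gives $\E(\kappa(G)-\kappa(\hat G))^2\le Cm^2/N^2$. On
the exceptional event we use $k_c\le|Ge_1|_\infty$. With (\ref{close}) and
(\ref{nospecial}), we conclude that
\begin{equation}
 \E\max_\mu\big(\kappa(G)-k_c(G_{-\mu})\big)^2\le Cm^2/N^2 .
 \label{flat}
\end{equation}

\medskip
{\it 3. The vanishing of the version space (proof of Theorem 1):}
The three assertions are proved in turn.

{\it a) The critical window:}
Put $\tau=N^{-1/8}$, $\delta=\tau^{5/2}$ and $F=\sqrt N\,P_\tau\kappa/(2K)$. This
function is gauge invariant and satisfies $\|\Gamma_F\|_{\rm tr}\le1$.

For a row $\mu$, the gradient $\nabla_\mu P_\tau\kappa$ is unchanged if
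$k_c(G_{-\mu})$ is subtracted from $\kappa$. Hence (\ref{ou}) and (\ref{flat}) give
\[
 \E\max_\mu|\nabla_\mu F|^2\le\frac{Cm^2}{N\tau}.
\]
By rotation invariance, each column of the matrix $\nabla F$ has the law of
$(\nabla F)v$, where $v$ is an independent uniform unit vector. Since
$\|\nabla F\|_\HS\le1$, all columns have squared length at most $C\ln N/N$, outside an
event of probability $N^{-9}$.

The sum in (\ref{hyp}) is at most $1$, and it vanishes unless some
$|\nabla_iF|$ exceeds $\delta$. By Markov's inequality, (\ref{hyp}) therefore holds
with $\omega=Cm^2/(N\tau\delta^2)=Cm^2\tau^2$. Theorem 2 gives $c_F(t)\le Cm\tau/t$
for $\tau\le t\le1$. On the other hand,
$c_F(t)=Ne^{-2\tau}c_\kappa(t+2\tau)/(4K^2)$ and $Nc_\kappa\le K^2$. Thus
\begin{equation}
 Nc_\kappa(t)\le C\min(1,m\tau/t),\qquad0<t\le1 .
 \label{ck}
\end{equation}
Integration gives $\Var\kappa\le Cm\tau\ln N/N$. With (\ref{close}) this is (a).

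{\it b) Chaos of the optimal filter:}
Almost surely $k_c$ is positive and differentiable at $G$. Let $x$ be any minimizer.
For every $N\times N$ matrix $B$ and small $\epsilon$,
\[
 k_c\big(G(I+\epsilon B)\big)\le k_c(G)\big/\big|(I+\epsilon B)^{-1}x\big| ,
\]
with equality at $\epsilon=0$. Differentiating gives $G^T\nabla k_c=k_c\,xx^T$. In
particular $x$ is unique up to sign.

Put $Y=\nabla\kappa$ and $\bar k=\E k_c\ge c$. Since $Y=\nabla k_c$ for almost every
good $G$, part (a) implies
\[
 \E\|\bar k\,xx^T-G^TY\|_\HS^2\le C/N .
\]
For $s=t/2$, Gaussian integration by parts gives
\[
 P_s(G^TY)_{jl}=e^{-s}(G^TP_sY)_{jl}+2\sinh s\sum_\mu\partial_{\mu j}P_sY_{\mu l}.
\]
The first term has mean square Hilbert--Schmidt norm at most
$CNc_\kappa(2s)+Ce^{-cN}$. For the second, use the Cauchy--Schwarz inequality in
$\mu$, and apply (\ref{ou}) to $P_{s/2}(P_{s/2}Y)$. This gives the bound
$Cs^2p\cdot s^{-1}c_\kappa(s)$. Therefore
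\[
 \E\big(x(G)\cdot x(G^t)\big)^2=\E\|P_s(xx^T)\|_\HS^2\le CNc_\kappa(t/2)+C/N ,
\]
and (b) follows from (\ref{ck}).

{\it c) Scattered solutions:}
We follow Chatterjee's route from chaos to multiple valleys \cite{Ch}. Put
$\epsilon=N^{-1/50}$ and $n=\lfloor1/\epsilon\rfloor$. Let $G_1,\dots,G_n$ be copies of
$G^{t}$ with $t=\epsilon^2$, independent given $G$. Let $x_1,\dots,x_n$ be their
minimizers. Any two copies have correlation $e^{-2t}$. By (b) and Markov's inequality,
\[
 \PP\Big(\max_{j\ne l}|x_j\cdot x_l|>\epsilon\Big)
 \le C\epsilon^{-6}N^{-1/8}\ln^2N=CN^{-1/200}\ln^2N .
\]
With probability tending to one, $G$ and all the $G_j$ are good, and
$\|G_j-G\|\le C\epsilon\sqrt N$. Then $k_c(G_j)\le k_c(G)+C\epsilon$, because $\kappa$
is Lipschitz. Apply (\ref{repair}) to $Gx_j=G_jx_j+(G-G_j)x_j$ and normalize. This
gives unit vectors $x_j'$ with
\[
 |x_j'-x_j|\le C\epsilon,\qquad |Gx_j'|_\infty<k_c(G)+C\epsilon .
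\]
They satisfy (c), and Theorem 1 is proved.

\medskip
These results bear on the question raised in \cite{MWB}. Throughout the range of
Theorem 1, at low as well as high tolerance, the version space still reaches into many
nearly orthogonal directions when the tolerance is within $O(N^{-1/50})$ of critical.
This is a statement about the set, and its volume may be concentrated on a few
clusters. We make no claim about whether these directions are connected, and we do not
expect the exponents to be optimal.

The window can also be read in the number of sources, on average over the tolerance.
Add the sources one at a time. Let $n(k)$ count the $p\in[\alpha_1N,\alpha_2N]$ with
$k_c<k$, and let $\bar n(k)$ count those with $\E k_c<k$. Then Theorem 1(a) gives
\[
 \int_0^\infty\E|n(k)-\bar n(k)|\,dk\le\sum_p\E|k_c-\E k_c|
 \le CN^{7/16}\ln^{3/2}N .
\]

Theorem 2 applies directly to other symmetric perceptrons. Let $U$ be even and
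$1$-Lipschitz, let $p/N$ lie in a compact subset of $(0,\infty)$, and let $dJ$ be
uniform on the sphere or on $\{\pm1\}^N$. Then
\[
 \Var\Big[\beta^{-1}\ln\int e^{-\beta\sum_\mu U(h^\mu)}\,dJ\Big]
 \le CN^{4/5}\ln^{1/5}N,
\]
uniformly in $0<\beta\le\infty$. Indeed this function is $\sqrt p$-Lipschitz in the
operator norm, and its gradient in each row has length at most $1$. Its gradient in
each column has length at most $\sqrt{p/N}$ on the cube. On the sphere the bound is
$C\sqrt{\ln N}$, outside an event of probability $N^{-9}$, as in stage 3a.

Finally, the theorem covers multi-species spin glasses with no convexity assumption.
Split $N$ Ising spins into a bounded number of species, and let
\[
 \mathcal H(\sigma)=\sum_{2\le|e|\le r}b_e\,N^{-(|e|-1)/2}\,g_e\prod_{i\in e}\sigma_i ,
\]
where $b_e\in[-1,1]$ depends only on how many sites of each species $e$ contains.
Eliminate the spins in any fixed order, each by $\max$, by $\min$ or by
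$\beta^{-1}\ln\sum e^{\beta(\cdot)}$. The result $F$ may be a free energy, a ground
state energy or the value of a game, and in every case
\[
 \Var F\le CN^{4/5}.
\]
To see this, note that $F$ is gauge invariant and that $\Gamma_F$ lies almost
everywhere in the convex hull of the matrices $\Gamma_{\mathcal H(\sigma)}$. Their rows
have length $O(1)$. Each of them is a sum of one rank-one matrix of norm $O(\sqrt N)$
per species, and a correction on the entries with $i\in u$, of Hilbert--Schmidt norm
$O(1)$. Hence $\|\Gamma_F\|_{\rm tr}\le C\sqrt N$. Theorem 2 then applies to
$F/(C\sqrt N)$, with $\delta=N^{-1/2}$ and $\omega$ arbitrarily small.

\end{document}
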